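# Continuous nonlinear minimax approximation without the Haar condition: the generic small-residual case

Claude

*Autonomous unpublished manuscript*

The algorithm of Osborne and Watson, with shortest corrections and a bounded line search, is applied to uniform approximation by an arbitrary analytic family $F(x,a)$ in any number of variables. For almost every $b$, almost every $C^4$ function $g$, and all small $\varepsilon>0$, it is shown to converge from every point near $b$ to a locally best approximation to $F(\cdot,b)+\varepsilon g$. Each step multiplies the excess error by at most a constant times the current maximum residual. No Haar, rank or uniqueness assumption is made.

## 1. Introduction

Let $\|\cdot\|$ be the maximum norm on a compact set $X$. The problems

(i) choose $u\in\mathbb R^p$ to make $\|g-\sum u_j\phi_j\|$ least, and

(ii) choose $a$ to make $h(a)=\|f-F(\cdot,a)\|$ least,

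are linked by the algorithm of Osborne and Watson (1969), which attacks (ii) through a sequence of problems (i), each followed by a line search. They treated finite $X$, left the continuous problem aside, and proved convergence of the iterates under the Haar condition. For $p\ge2$ that condition cannot hold on a region in two or more variables (Mairhuber, 1956).

Later proofs of rapid convergence rest mainly on first order growth of the error. This is assumed as strong uniqueness (Cromme, 1978; see also Jittorntrum and Osborne, 1980), or as sharpness together with a regularity or rank condition (Burke and Ferris, 1995; Davis and Jiang, 2022). Strong uniqueness requires at least $p+1$ extremal points. Section 4 shows that it fails on an open set of targets for the simplest rational family in two variables.

With fewer extremal points, reduction methods converge rapidly to isolated nondegenerate solutions by using second derivatives or approximations to them (Hettich and Kortanek, 1993). Proximal methods converge linearly if an error bound is assumed (Drusvyatskiy and Lewis, 2018). For semialgebraic problems, such hypotheses become generic once a linear function of $a$ may be added to $h$ (Drusvyatskiy, Ioffe and Lewis, 2016), but the perturbed problem is no longer one of approximation.

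Here the family is fixed and only the target is generic. We make two assumptions.

A1. $X\subset\mathbb R^n$ is compact and has more than $p$ points. Near each $x\in X$, an analytic change of variables carries $X$ to $\mathbb R^l\times[0,\infty)^m\times\{0\}$ and $x$ to $0$. (Intervals, boxes, balls, spheres and finite sets are included.)

A2. $F$ is real analytic near $X\times\Omega$, where $\Omega\subset\mathbb R^p$ is open and connected.

We write $F(a)=F(\cdot,a)$ and consider targets $f=F(b)+\varepsilon g$. Theorem 3.1 shows that, for almost all $b$ and $g$, small $\varepsilon$ and a start near $b$, the maximum residuals satisfy

$$h^{j+1}-h^*\le C\,h^j\,(h^j-h^*),\tag{1.1}$$

where $h^*$ is the least error on a fixed ball about $b$. This is the behaviour familiar from the Gauss–Newton method for least squares. It holds even when the parameters are redundant and the best approximations form a continuum.

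We also give a weakening of the Haar condition which holds for generic families in every dimension. It yields (1.1) for every $C^2$ function $g$ not tangent to the family (Theorem 3.2). For analytic $f$ it yields convergence with no restriction on the size of the residual (Theorem 3.3).

We need some notation. The points of $X$ with a given $l$ in A1 form a manifold $X_l$. The map $z=(s,\tau)\mapsto(s,\tau_1^2,\dots,\tau_m^2,0)$ takes a ball onto a neighbourhood of $x$ in $X$, and is called a *folded chart*. An extremum is *nondegenerate* if its Hessian in a folded chart is definite.

Put $M(a)u=\nabla F(\cdot,a)u$, where the gradient is with respect to $a$, and let $V_a$ be the range of $M(a)$. Let $\eta(g,a)=\min_u\|g-M(a)u\|$, and let $P(g,a)$ be the set of minimising $u$.

A *reference* $y$ consists of $k\le p+1$ distinct points $x_i\in X$ and nonzero weights $\lambda_i$ with $\sum|\lambda_i|=1$. Put $\theta_i=\operatorname{sgn}\lambda_i$. Fixing $k$, the signs, and the $X_l$ containing each $x_i$ gives one of finitely many analytic manifolds $Y$ of references. On $Y$ define

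$$\Psi_\phi(y)=\sum\lambda_i\phi(x_i),\qquad E(y,a)=\sum\lambda_i\nabla F(x_i,a).$$

Then $d\Psi_\phi(y)=0$ if and only if the numbers $\theta_i\phi(x_i)$ are equal and each $x_i$ is a critical point of $\phi$ on its $X_l$.

The reference is *annihilating* at $a$ if $E(y,a)=0$, and then $\Psi_g(y)\le\eta(g,a)$. An annihilating reference is *optimal* for $g$ if equality holds. Optimal references exist by the characterisation theorem (Cheney, 1966, Chapter 3). If $y$ is optimal, $u\in P(g,a)$ and $e=g-M(a)u$, then

$$\theta_ie(x_i)=\|e\|\quad(i=1,\dots,k),\qquad d\Psi_e(y)=0.\tag{1.2}$$

A statement holds for *almost every* $g\in C^4(X)$ if it holds almost surely for every Borel probability measure whose null sets are preserved by translation by polynomials. One such measure is the law of a power series with independent centred normal coefficients whose positive variances decrease sufficiently fast. These measures have full support, since polynomials are dense. The letters $C$ and $c$ denote positive constants which may change from line to line.

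## 2. The linear problem

*Definition* Let $\kappa$ be $2$ or $4$. A pair $(g,b)\in C^\kappa(X)\times\Omega$ has *stable growth* if $g\notin V_b$ and, for each $K$, there is a $C$ such that

$$\operatorname{dist}(v,P(g',a))^2\le C\big(\|g'-M(a)v\|-\eta(g',a)\big),\qquad |v|\le K,\tag{2.1}$$

for all $(g',a)$ in some neighbourhood of $(g,b)$.

The growth comes from the movement of the extremal points, an effect familiar in semi-infinite programming (Hettich and Kortanek, 1993). The difficulty is to keep $C$ bounded as $a$ varies, and up to the boundary of $P$, where extrema may degenerate.

**Lemma 2.1** Let $\chi\ge0$ on the ball $|z|\le2r$, with continuous derivatives of orders $0,\dots,\kappa$ bounded by $A$. Then, with $C$ depending only on $A$ and $r$,

(i) if $\kappa\ge2$, then $|\nabla\chi(0)|\le C\sqrt{\chi(0)}$;

(ii) if $\kappa=4$, then $\chi(z)-\chi(0)-\nabla\chi(0)z\ge-C\sqrt{\chi(0)}\,|z|^2$ for $|z|\le r$.

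*Proof* For $0<t\le r$ we have $0\le\chi(0)-t|\nabla\chi(0)|+\frac12At^2$. Taking $t=r(\chi(0)/A)^{1/2}$ gives (i).

For (ii), restrict $\chi$ to a line, so that $0<z\le r$. Let $z_-<0<z_+$ be the roots of $s^2-zs-t^2$. They lie in $[-2r,2r]$. In terms of divided differences,

$$\chi[0,0,z]+\frac{\chi(0)}{t^2}+t^2\chi[0,0,z,z_-,z_+]=\frac1{z_+-z_-}\left(\frac{\chi(z_+)}{z_+}+\frac{\chi(z_-)}{|z_-|}\right).$$

Indeed, both sides depend only on the Hermite interpolant at the five nodes, and on $1,s,\dots,s^4$ both take the values $t^{-2},0,1,z,z^2+t^2$. The right side is nonnegative, so

$$\chi[0,0,z]\ge-\chi(0)/t^2-At^2/24.$$

Take $t=r(\chi(0)/A)^{1/4}$. If $\chi(0)=0$, let $t\to0$ in both parts. ∎

*Remark* Part (i) is the inequality of Glaeser (1963). Part (ii) is related to the decomposition of nonnegative $C^4$ functions into squares (Fefferman and Phong, 1978).

*Definition* A function $g\in C^4(X)\setminus V_b$ is *regular* at $b$ if there are an optimal reference $y$ and a vector $u\in P(g,b)$ with the following properties.

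R1. The vectors $\theta_i\nabla F(x_i,b)$ are affinely independent.

R2. Near $(y,b)$ the set $\Lambda=\{E=0\}\subset Y\times\Omega$ is a manifold whose codimension equals the rank $\rho$ of $d_yE(y,b)$.

R3. $|g-M(b)u|$ attains its maximum only at the $x_i$, and each of these maxima is nondegenerate.

We allow $\rho<p$. Condition R3 concerns only one best approximation. It plays the part that strict complementarity plays in error bounds for matrix inequalities (Sturm, 2000).

**Lemma 2.2** The functions regular at $b$ form an open set in $C^4(X)$. If $g$ is one of them, then $(g,b)$ has stable growth.

*Proof* Write $y^0,u^0$ for the objects in the definition, and put $e^0=g-M(b)u^0$. Number the parameters so that the components of $E'=(E_1,\dots,E_\rho)$ have independent differentials in $y$. Near $(y^0,b)$ the set $\{E'=0\}$ is a manifold of codimension $\rho$ containing $\Lambda$, so by R2 it equals $\Lambda$. Each $E_j(\cdot,a)$ therefore vanishes wherever $E'(\cdot,a)$ does. Hence $d_yE$ has rank exactly $\rho$ at all nearby points of $\Lambda$.

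Consider the equations

$$E'(y,a)=0,\qquad d\Psi_{g'-M(a)u}(y)=0\tag{2.2}$$

in the unknowns $y,u_1,\dots,u_\rho$, the other components of $u$ being those of $u^0$. At $(g',a)=(g,b)$ they are solved by $(y^0,u^0)$. A null vector of their Jacobian there satisfies

$$d_yE'\,\delta y=0,\qquad H\delta y=(d_yE')^T\delta u,$$

where $H$ is the Hessian of $\Psi_{e^0}$. Thus

$$0=\delta y^TH\delta y=\sum\lambda_i^0\,d^2e^0(x_i^0)(\delta x_i,\delta x_i),$$

and R3 gives $\delta x_i=0$. Since $d_yE\,\delta y=0$, condition R1 then gives $\delta\lambda=0$, and so $\delta u=0$. By the implicit function theorem, (2.2) has a solution $(y,u)$ depending continuously on $(g',a)$ near $(g,b)$. It satisfies $E(y,a)=0$.

Put $e=g'-M(a)u$, and let $\eta$ be the common value of $\theta_ie(x_i)$. Let $z_i$ represent $x_i$ in a fixed folded chart at $x_i^0$. It is a critical point of $e$. Since $e$ is close to $e^0$ in $C^2$, R3 gives fixed $r,c>0$ such that

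$$\eta-\theta_ie\ge c|z-z_i|^2\quad\text{for }|z-z_i|\le r,\tag{2.3}$$

$$\eta-\theta e(x)\ge c\quad\text{for all remaining pairs }(x,\theta)\in X\times\{\pm1\}.\tag{2.4}$$

Hence $\|e\|=\eta=\Psi_{g'}(y)$, so $y$ is optimal and $u\in P(g',a)$. Conditions R1–R3 persist, which proves openness.

Now let $|v|\le K$, $\phi=g'-M(a)v$ and $\Delta=\|\phi\|-\eta$. The functions $\chi_i=\|\phi\|-\theta_i\phi$ are nonnegative and bounded in $C^4$, and

$$\sum|\lambda_i|\chi_i(x_i)=\Delta.\tag{2.5}$$

So $\chi_i(x_i)\le C\Delta$, and Lemma 2.1(i) gives $|d\Psi_\phi(y)|\le C\sqrt\Delta$.

The linear map $T\xi=d\Psi_{M(a)\xi}(y)$ has rank $\rho$, and its nonzero singular values are bounded below. As $T(v-u)=-d\Psi_\phi(y)$, we can write

$$v-u=\xi+\xi',\qquad T\xi=0,\qquad|\xi|\le C,\qquad|\xi'|\le C\sqrt\Delta.$$

Put $e_1=e-M(a)\xi=\phi+M(a)\xi'$. Since $T\xi=0$ and $E(y,a)=0$, the function $\eta-\theta_ie_1$ has zero value and gradient at $z_i$. It therefore equals its remainder after first order Taylor expansion there. This remainder is that of $\chi_i$ less that of $\theta_iM(a)\xi'$. By Lemma 2.1(ii),

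$$\eta-\theta_ie_1\ge-C\sqrt\Delta\,|z-z_i|^2\quad\text{for }|z-z_i|\le r.$$

Also $\eta-\theta e_1\ge-C\sqrt\Delta$ everywhere, for both signs $\theta$.

Comparison with (2.3) and (2.4) shows that $\|\mu e+(1-\mu)e_1\|\le\eta$ when $\mu=C_1\sqrt\Delta\le1$, where $C_1$ is a sufficiently large constant. Then $u+(1-\mu)\xi$ belongs to $P(g',a)$ and lies within $C\sqrt\Delta$ of $v$. If $C_1\sqrt\Delta>1$, then (2.1) holds because $v-u$ is bounded. ∎

**Lemma 2.3** For almost every $b\in\Omega$, almost every $g\in C^4(X)$ is regular at $b$.

*Proof* For each $Y$ and $\rho$, the part of $\Lambda$ where $d_yE$ has rank $\rho$ is a difference of analytic sets. It is therefore a countable union of analytic manifolds $Z$ (Bierstone and Milman, 1988). Locally $Z\subset\Lambda\subset\{E'=0\}$, with $E'$ as above. So the codimension $\rho'$ of $Z$ is at least $\rho$, and R2 holds on $Z$ if $\rho'=\rho$.

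By Sard's theorem, almost every $b$ is a regular value of all the projections $Z\to\Omega$. Fix such a $b$. Each nonempty slice $Z_b$ is then a manifold of codimension $\rho'$ in $Y$.

Let $\Pi_D$ be the space of polynomials of degree at most $D$, where $D\ge2p+1$. Call an optimal reference $y$ for $g$ *persistent* if it remains optimal for $g+q$ for all small $q\in\Pi_D$ with $d\Psi_q(y)=0$. Let $N_D$ consist of $V_b$ together with all $g$ having an optimal reference which either lies in a slice with $\rho'>\rho$ or is not persistent. We claim that

$$\{w\in\Pi_D:g+w\in N_D\}\text{ has measure zero for every }g.\tag{2.6}$$

The $w$ with $g+w\in V_b$ lie in a proper affine subspace. For $y\in Z_b$ put

$$A_y=\{w:d\Psi_{g+w}(y)\in\operatorname{span}_j d_yE_j(y,b)\},$$

$$K_y=\{w:\eta(g+w,b)\le\Psi_{g+w}(y)\}.$$

The set $K_y$ is convex and consists of the $w$ for which $y$ is optimal. It lies in $A_y$ by (1.2).

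By Hermite interpolation, $w\mapsto d\Psi_w(y)$ is onto the cotangent space of $Y$. So $A_y$ is an affine space of codimension $\dim Y-\rho$. The pairs $(y,w)$ with $y\in Z_b$ and $w\in A_y$ thus form a $C^1$ affine bundle of dimension $\dim\Pi_D-(\rho'-\rho)$.

If $\rho'>\rho$, the projection of this bundle to $\Pi_D$ is null. If $\rho'=\rho$, persistence can fail only on the boundary of $K_y$ in $A_y$. The boundary of a convex set is null, so by Fubini's theorem the Borel set of such pairs is null in the bundle. Its projection is null as well, the dimensions being equal. This proves (2.6).

The set $N_D$ is a countable union of projections of Borel sets, so it is universally measurable. For any measure of the kind described in Section 1, (2.6) and Fubini's theorem show that some polynomial translate of $N_D$ is null. Hence $N_D$ is null.

It remains to show that a function $g$ outside every $N_D$ is regular. Choose an optimal reference $y$ with as few points as possible. It satisfies R2. It also satisfies R1, since otherwise we could move the numbers $|\lambda_i|$ along an affine dependence until one vanished.

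Take $u\in P(g,b)$, and put $e=g-M(b)u$, $\eta=\|e\|$ and $S=\{|e|\ge\eta/2\}$. Choose $q$ so that $q\operatorname{sgn}e$ has a nondegenerate minimum with value zero at each $x_i$, and is positive elsewhere on $S$. A smooth $q$ is given by a partition of unity. The requirements are open within the subspace $\{\Psi_q(y)=0,\ d\Psi_q(y)=0\}$, which has finite codimension, so $q$ may be taken to be a polynomial.

After $q$ is scaled down, persistence gives a $u'$ such that $e'=g+q-M(b)u'$ has norm $\eta$. Now

$$g-M(b)\big((1-\mu)u+\mu u'\big)=(1-\mu)e+\mu e'-\mu q.$$

For small $\mu>0$ the modulus of this function is less than $\eta$ off $S$. On $S$ it is at most $\eta-\mu q\operatorname{sgn}e$, with equality at the $x_i$. This is R3. ∎

For most families no $g$ outside $V_b$ need be excluded. A function has a *double zero* at $x\in X_l$ if its value and its derivatives along $X_l$ vanish there.

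*Definition* *Condition H* holds at $b$ if $\xi=0$ whenever $M(b)\xi$ has a double zero at every point of some annihilating reference. Equivalently, $d_yE(y,b)$ has rank $p$ whenever $E(y,b)=0$.

The Haar condition implies condition H, and condition H implies that $M(b)$ is injective. Conditions of this kind were used for uniqueness in linear approximation of differentiable functions by Garkavi (1959), Rivlin and Shapiro (1960) and Kroó (1985). For related growth estimates see Kroó and Pinkus (2010).

**Lemma 2.4** Let condition H hold at $b$, and let $g\in C^2(X)\setminus V_b$. Then $(g,b)$ has stable growth. Moreover (2.1) holds with $|v-u|^2$ on the left, for every $u\in P(g',a)$.

*Proof* Otherwise there are $(g_j,a_j)\to(g,b)$, $u_j\in P(g_j,a_j)$ and bounded $v_j\ne u_j$ such that

$$\Delta_j=\|g_j-M(a_j)v_j\|-\eta(g_j,a_j)=o(|v_j-u_j|^2).$$

Choose optimal references, and pass to a subsequence on which their sizes and signs are fixed. We may suppose that the points $x_{ij}$, the weights $\lambda_{ij}$, the vectors $u_j$ and the unit vectors $(v_j-u_j)/|v_j-u_j|$ converge, to $x_i$, $\lambda_i$, $u$ and $\xi$.

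The limit $e=g-M(b)u$ has $\theta_ie(x_i)=\|e\|>0$, so points of opposite sign do not merge. Deleting zero weights and combining equal points thus leaves an annihilating reference at $b$.

Fix $i$ with $\lambda_i\ne0$, and work in a folded chart at $x_i$. Apply (2.5) and Lemma 2.1(i) to the residuals of both $u_j$ and $v_j$, and subtract. The value and gradient of $M(a_j)(v_j-u_j)$ at $x_{ij}$ are $O(\sqrt{\Delta_j})$. Dividing by $|v_j-u_j|$ and taking limits shows that $M(b)\xi$ has a double zero at $x_i$. This contradicts condition H. ∎

**Lemma 2.5** For almost all polynomials $w_1,\dots,w_p$ of degree at most $p$, the family $F(x,a)+\sum a_jw_j(x)$ satisfies condition H at almost every $b$.

*Proof* The perturbation adds $\Psi_{w_j}(y)$ to $E_j$. For fixed $b$, the resulting map of $(y,w)$ into $\mathbb R^p$ is a submersion, by Lagrange interpolation. By the transversality theorem, for almost every $w$ zero is a regular value of this map as a function of $y$. That is condition H. The exceptional pairs $(w,b)$ form a $\sigma$-compact set, and Fubini's theorem completes the proof. ∎

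*Remark* Take $F=0$. Then almost every $p$-tuple of polynomials of degree at most $p$ spans a space from which every $C^2$ function on $X$ has a unique best approximation. Mairhuber's obstruction thus disappears for smooth targets.

## 3. The nonlinear problem

Put

$$\hat h(a)=\min_d\|f-F(a)-M(a)d\|,\qquad G(a)=h(a)-\hat h(a),$$

and let $d(a)$ be the minimising vector of least Euclidean length. The point $a$ is *stationary* if $G(a)=0$. Set $h=\infty$ outside $\Omega$, and fix a finite $\Gamma\ge1$. The iteration is as follows.

(1) Find $d^j=d(a^j)$.

(2) Find $\gamma^j$ minimising $h(a^j+\gamma d^j)$ on $0\le\gamma\le\Gamma$.

(3) Put $a^{j+1}=a^j+\gamma^jd^j$.

We write $h^j=h(a^j)$ and $G^j=G(a^j)$. The bound $\Gamma$ and the choice of the shortest correction are the only changes to the original method. The latter is a standard device (Robinson, 1972), and Section 4 shows that some such rule is necessary.

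**Lemma 3.1** Let $M(a)$ have constant rank near $b$, and let $(g,b)$ have stable growth. There are $K_0,\delta_0>0$ such that

$$|d(a)|^2\le K_0\,h(a)\,G(a)\tag{3.1}$$

whenever $|a-b|\le\delta_0$ and $f=F(b)+\varepsilon\tilde g$, with $0<\varepsilon\le\delta_0$ and $\|\tilde g-g\|_{C^\kappa}\le\delta_0$.

*Proof* Choose as many points of $X$ as the rank of $M(b)$, so that evaluating $F(a)$ at them defines a submersion at $b$. Near $b$ its derivative has the same kernel as $M(a)$, so $F$ is constant on its local fibres. Since $d(a)$ is orthogonal to this kernel,

$$|d(a)|\le C\|M(a)d(a)\|\le Ch(a).\tag{3.2}$$

There is also an $a'$ with $F(a')=F(b)$ and

$$|a-a'|\le C\|F(a)-F(b)\|\le C(h(a)+\varepsilon).$$

Taylor's theorem gives

$$f-F(a)=\varepsilon\tilde g-M(a)(a-a')+\psi,\qquad\|\psi\|_{C^4}\le C(h(a)+\varepsilon)^2.$$

Thus $\hat h\le C\varepsilon+C(h+\varepsilon)^2$, while $h\le C\delta_0$. So there is an $L$ such that, for small $\delta_0$, the inequality $h\ge L\varepsilon$ implies $G\ge h/2$. In this case (3.1) follows from (3.2).

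If $h<L\varepsilon$, put $v=(a-a')/\varepsilon$ and $g'=\tilde g+\psi/\varepsilon$. Then $v$ is bounded, $g'$ is within $O(\delta_0)$ of $g$, and $f-F(a)=\varepsilon(g'-M(a)v)$. By (2.1),

$$|d(a)|^2=\varepsilon^2\operatorname{dist}(v,P(g',a))^2\le C\varepsilon G(a).$$

Constant rank makes $\eta$ continuous, so $h(a)\ge\varepsilon\eta(g',a)\ge c\varepsilon$. This gives (3.1). ∎

In the next two lemmas we keep these hypotheses. Let $2W>0$ bound the second derivative of $a\mapsto F(a)$ near $b$. Since $h(a)\le C(|a-b|+\varepsilon)$, we can fix a closed ball $B_R$ of radius $R$ about $b$ on which, for all small $\varepsilon$,

$$W|d(a)|^2\le G(a)/(1600\,\Gamma^2).\tag{3.3}$$

**Lemma 3.2** Suppose that the closed ball of radius $\frac1{20}\sqrt{G^0/W}$ about $a^0$ lies in $B_R$. Then the iterates stay in that ball and converge to a stationary point, and

$$G^{j+1}\le6\Gamma^2W|d^j|^2\le\tfrac14G^j,\qquad\tfrac12G^j\le h^j-h^{j+1}\le2G^j.\tag{3.4}$$

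*Proof* For $a,a'\in B_R$, Taylor's theorem gives

$$h(a')\ge\hat h(a)-W|a'-a|^2,\tag{3.5}$$

$$\hat h(a')\ge\hat h(a)-W|a'-a|^2-2W|a'-a||d(a')|.$$

The last term is at most $W|a'-a|^2+\frac12G(a')$ in modulus, by (3.3). Hence

$$G(a')\le2\big(h(a')-\hat h(a)\big)+4W|a'-a|^2.\tag{3.6}$$

As long as the search segments lie in $B_R$, we have

$$h^{j+1}\le h(a^j+d^j)\le\hat h(a^j)+W|d^j|^2.$$

Together with (3.3), (3.5) and (3.6), this gives (3.4). The search segments then have lengths

$$\Gamma|d^j|\le2^{-j}\sqrt{G^0/W}/40.$$

By induction they remain in the stated ball, and the iterates converge. Taking $a=a^j$ and $a'$ equal to the limit in (3.6), and letting $j\to\infty$, shows that the limit is stationary. ∎

**Lemma 3.3** $h$ takes the same value at all stationary points in $B_{R/2}$.

*Proof* Let $a,a'$ be two such points, at distance $\ell$. By (3.5), $|h(a)-h(a')|\le W\ell^2$. At their midpoint $\bar a$,

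$$h(\bar a)\le\tfrac12\big(h(a)+h(a')\big)+\tfrac14W\ell^2\le\hat h(a)+\tfrac34W\ell^2.$$

So $G(\bar a)\le\frac52W\ell^2$, by (3.6). Lemma 3.2 supplies a stationary point within $\ell/10$ of $\bar a$, and hence within $0.6\,\ell$ of both $a$ and $a'$.

Repeat the construction on each new pair. All points used stay within $\ell/4$ of the original segment, and so in $B_R$. After $m$ rounds, $a$ and $a'$ are joined by a chain of stationary points with $2^m$ links, each of length at most $0.6^m\ell$. Therefore

$$|h(a)-h(a')|\le W(0.72)^m\ell^2\to0.\qquad∎$$

**Theorem 3.1** Assume A1 and A2. For almost every $b\in\Omega$ there is an open dense subset of $C^4(X)$, containing almost every function, whose members $g$ have the following property. There are a closed ball $B$ about $b$ and constants $C,\delta>0$ such that, if

$$f=F(b)+\varepsilon g,\qquad0<\varepsilon\le\delta,\qquad h^*=\min_Bh,$$

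then the following hold.

(i) $h(a)-h^*\le3G(a)$ on $B$. In particular, every stationary point in $B$ minimises $h$ over $B$.

(ii) If $|a^0-b|\le\delta$, the iterates converge to a minimiser $a^*$ of $h$ over $B$. Also $Ch^0\le\frac12$, and for all $j$,

$$h^{j+1}-h^*\le Ch^j(h^j-h^*),\qquad|a^j-a^*|^2\le Ch^j(h^j-h^*).$$

The same $B$, $C$ and $\delta$ serve for all functions in a neighbourhood of $g$.

*Proof* The rank of $M$ is maximal, and hence locally constant, outside the zero set of a nonzero analytic determinant. Take $b$ outside this null set and that of Lemma 2.3. By Lemmas 2.2 and 2.3, the regular functions form an open set containing almost every function, and this set is therefore dense. Each regular $g$ has stable growth, so Lemmas 3.1–3.3 apply, uniformly in a neighbourhood of $g$.

We have $G(a)\le h(a)\le C(|a-b|+\varepsilon)$. By Lemma 3.2 we can therefore choose $B$ so that, for small $\varepsilon$, every run started in $B$ stays in $B_{R/2}$. We can then choose $\delta$ so that every run started within $\delta$ of $b$ stays in $B$.

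By Lemma 3.3, all runs started in $B$ have the same limiting value. This value is a lower bound for $h$ on $B$ and is attained in $B$, so it is $h^*$. Summing (3.4) along the run started at $a$ gives $h(a)-h^*\le\frac83G(a)$, which proves (i).

By (i), (3.4) and (3.1),

$$h^{j+1}-h^*\le3G^{j+1}\le18\Gamma^2WK_0h^jG^j,$$

$$|a^j-a^*|\le\Gamma\sum_{i\ge j}|d^i|\le2\Gamma\sqrt{K_0h^jG^j}.$$

Since $G^j\le2(h^j-h^*)$, the estimates in (ii) follow. A further reduction of $\delta$ gives $Ch^0\le\frac12$. ∎

*Remark* If $\|F(a)-F(b)\|$ is bounded away from zero outside $B$, then for small $\varepsilon$ the limit is best over the whole family.

**Theorem 3.2** If condition H holds at $b$, then conclusions (i) and (ii) of Theorem 3.1 hold for every $g\in C^2(X)\setminus V_b$, with $B$, $C$ and $\delta$ depending on $g$.

*Proof* The rank of $M$ is $p$ near $b$. Use Lemma 2.4 in place of Lemmas 2.2 and 2.3. ∎

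**Theorem 3.3** Let $f$ be analytic near $X$. Suppose that a sequence generated by the iteration has a limit point $b\in\Omega$ at which condition H holds, and that $f\ne F(b)$. Then $b$ is stationary, $a^j\to b$, and $\sum|a^{j+1}-a^j|<\infty$.

*Proof* Near $b$ the corrections are bounded, $G$ is continuous, and

$$h(a+\gamma d(a))\le h(a)-\gamma G(a)+W\gamma^2|d(a)|^2$$

for all $\gamma$ in some fixed interval $[0,\gamma_0]$. Since $h^j$ decreases to $h(b)$, it follows that $G(b)=0$. So $f-F(b)\notin V_b$.

Lemma 2.4, with $g'=f-F(a)$ and $v=0$, now gives $|d(a)|^2\le CG(a)$ near $b$. Hence, whenever $a^j$ is near $b$,

$$h^j-h^{j+1}\ge cG^j,\qquad|a^{j+1}-a^j|\le C\sqrt{G^j}.\tag{3.7}$$

If $h^j=h(b)$ for some $j$, the sequence is eventually constant. Otherwise we follow Absil, Mahony and Andrews (2005).

The function $h$ is continuous and subanalytic near $b$. By the Łojasiewicz inequality of Bolte, Daniilidis and Lewis (2007), there is an $\alpha\in[\frac12,1)$ such that $|h(a)-h(b)|^\alpha\le C|\zeta|$ for every $a$ near $b$ and every subgradient $\zeta$ of $h$ at $a$.

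Let $j$ be large and $a^j$ near $b$, so that $G^j$ is small. Let $a'$ minimise $h(a')+2W|a'-a^j|^2$ on a fixed small closed ball about $b$. By (3.5), $W|a'-a^j|^2\le G^j$ and $h^j-h(a')\le2G^j$. Thus $a'$ is an interior point, and $4W(a^j-a')$ is a subgradient there. It follows that $(h^j-h(b))^\alpha\le C\sqrt{G^j}$. By concavity and (3.7),

$$|a^{j+1}-a^j|\le C\big[(h^j-h(b))^{1-\alpha}-(h^{j+1}-h(b))^{1-\alpha}\big].$$

Summing from a sufficiently late iterate close to $b$ shows that the sequence stays near $b$ and has finite length. ∎

## 4. Application of the algorithm

Consider on $X=[-1,1]^2$ the rational family

$$F=\frac UQ=\frac{a_1+a_2x_1+a_3x_2}{1+a_4x_1+a_5x_2},\qquad|a_4|+|a_5|<1,$$

at any $b$ with $b_2\ne b_1b_4$. Let $g\in C^4$ attain its norm at exactly four interior points, all on the line $x_2=0$, with alternating signs and nondegenerate extrema.

On this line $V_b$ consists of the quadratics divided by $Q^2$. The four points therefore carry an optimal reference satisfying R1, and R3 holds with $u=0$. A function $M(b)\xi$ vanishing at these points has the form $x_2(\xi_3Q-\xi_5U)/Q^2$, and it has double zeros there only if $\xi=0$. So $\rho=5$, R2 holds, and $g$ is regular.

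The conclusions of Theorem 3.1 therefore hold for all functions near $g$. By the proof of Lemma 2.2, the limiting residual always has four extremal points, whereas strong uniqueness would require six.

If the same construction is made on $[-1,1]\times[0,1]$, where the line is an edge, then $E_3$ and $E_5$ vanish identically and $\rho=3$. The function $g$ is again regular, but the best linear approximations now fill a two-dimensional set, for an open set of targets.

In practice $X$ is replaced by a finite subset $X'$. Suppose that

$$\|\phi\|\le\max_{X'}|\phi|+\nu\|\phi\|_{C^2}\quad\text{for all }\phi\in C^2(X).$$

For a uniform grid on a box, including its faces, $\nu$ is of the order of the square of the spacing.

**Corollary** Under the hypotheses of Theorem 3.2, run the algorithm on $X'$, taking any solution of each linear programme. If $\varepsilon$, $\nu$ and $|a^0-b|$ are small enough, then the errors measured on $X$ satisfy

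$$h^{j+1}-h^*\le Ch^j(h^j-h^*+\nu),$$

with $C$ independent of $X'$.

*Proof* As $M(b)$ is injective, the proof of Lemma 3.1 gives $|a-b|+\varepsilon\le Ch(a)$ near $b$. Hence $\|f-F(a)\|_{C^2}\le Ch(a)$. For small $\nu$, the norms on $X$ and $X'$ are therefore uniformly equivalent on these residuals and on $V_a$. A discrete correction $d$ thus satisfies $|d|\le Ch$. The iterates remain near $b$, because the discrete maximum residual does not increase.

Every residual occurring in a step has $C^2$ norm $O(h)$, so its two norms differ by $O(\nu h)$. Consequently

$$\|f-F(a)-M(a)d\|\le\hat h+C\nu h,\qquad h^{j+1}\le\hat h+C\nu h+W|d|^2.$$

If $h\ge L\varepsilon$, then $|d|^2\le Ch^2\le ChG$. Otherwise Lemma 2.4 gives $|d-d(a)|^2\le C\nu h^2$. In both cases $|d|^2\le Ch(G+\nu h)$. Finally, (3.5) and Theorem 3.2, applied to the continuous step from $a$, give $\hat h\le h^*+Ch(h-h^*)$. The result follows from $G\le2(h-h^*)$. ∎

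Four examples show the limits of Theorem 3.1.

(a) *Convergence need not be superlinear at a regular $g$.* On $[-1,1]^2$ take $F=a_1x_1+a_2x_2-\frac12(a_1^2-a_2^2)$, $b=0$ and $g=2-\frac12|x|^2$. For $|a|$ small compared with $\varepsilon$,

$$h=2\varepsilon+\frac{(1+\varepsilon)a_1^2+(1-\varepsilon)a_2^2}{2\varepsilon},\qquad d(a)=-\big((1+\varepsilon)a_1,\,(1-\varepsilon)a_2\big).$$

If $|d_1|=|d_2|\ne0$ initially, then $\gamma^j=1$ and $h^{j+1}-h^*=\varepsilon^2(h^j-h^*)$ for all $j$.

(b) *The correction cannot be chosen arbitrarily.* On three points take $F=(w,-w,a_2)$, where $w=a_1+a_2^2$, with $b=0$ and the regular function $g=(1,1,0)$. The minimising corrections are those with $w+d_1+2a_2d_2=0$ and $|a_2+d_2|\le\varepsilon$. One of them has $|d_2|\ge\varepsilon$, and it changes $w$ to

$$(1-\gamma)w+\gamma^2d_2^2\ge w-w^2/(4\varepsilon^2).$$

From $a_2=0$ and $0<a_1\le\varepsilon^2$, this choice gives $h^j-h^*\ge c/(j+1)$.

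(c) *Some $b$ must be excluded.* On three points take $F=(a_1+a_2^2,\,-a_1+a_2^2,\,a_2)$ and $b=0$. For every $g$ near $(1,1,0)$ and every $\varepsilon>0$, the point $(\frac12\varepsilon(g_1-g_2),0)$ is stationary. Yet $h$ decreases by $a_2^2$ as $a_2$ moves away from it.

(d) *Some $g$ may have to be excluded at every $b$.* On $[-1,1]$ take $F=(x-a)^4$ with $|a|<1$, and $g=5-(x-b)^2$. Then $b$ is stationary, but for small $t\ne0$,

$$h(b+t)\le h(b)-t^4+8t^6/\varepsilon<h(b).$$

## 5. Conclusion

For an analytic family and a typical smooth target close to it, the algorithm needs neither the Haar condition nor strong uniqueness. The movement of the extremal points supplies enough curvature in the linear problem to give a convergence ratio no larger than a constant times the residual. Near the solution, the computable difference $h-\hat h$ also measures the excess error to within a fixed factor.

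The rate is local, and its constants depend on $F$, $b$ and $g$. We have not estimated them, so the theory does not say how small the residual of a prescribed target must be. For large residuals we have proved convergence only for analytic targets under condition H, and without a rate.
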